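# On the adaptive noise threshold for learning sparse vectors from mixture of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study support recovery for a family of $\ell$ unknown $k$-sparse vectors. A query returns the sign of its inner product with a random member of the family, and an adversary may flip a fraction $\tau$ of all responses. Polyanskii, 2021, gave a non-adaptive scheme that tolerates a fraction exponentially small in $\min(k,\ell)$. We ask for the largest fraction that any algorithm can tolerate, and we determine it up to a constant factor whenever $\ell$ is polynomially bounded in $k$. For a fixed integer $s$ and $k^{s-1}\le \ell\le k^s$, the answer is
$$\Theta\left(\frac{1}{\ell k^s+\ell^{2+1/s}}\right).$$
Thus the threshold undergoes infinitely many phase transitions as $\ell$ grows. It is attained by a polynomial-time adaptive algorithm that needs no assumptions on the vectors. The main step is a tight bound on the cost of verifying a guessed hypergraph from its piercing numbers.

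## 1 Introduction

In 1-bit compressed sensing, a sparse vector is observed through the signs of linear measurements. Gandikota, Mazumdar and Pal [6] proposed a version for heterogeneous data. There are $\ell$ unknown $k$-sparse vectors in $\mathbb R^n$, and a random one of them answers each query. The first task is to find the supports.

The algorithm of [6] requires every support to have a private coordinate. The same authors later removed this requirement and allowed independent random sign flips [7]. Recently, Li and Mazumdar [10] used adaptivity to reduce the number of noiseless queries under the assumption of [6].

The work closest to ours is by Polyanskii [12], who allowed a fraction $\tau$ of the responses to be flipped adversarially. He viewed the supports as the edges of a hidden hypergraph and estimated *piercing numbers*, which count the edges that meet a given set. He then introduced robust resolvable matrices, in which a positive fraction of the rows separates any two sparse hypergraphs. His scheme is non-adaptive and decodes by exhaustive search. The noise level it tolerates is independent of $n$, but exponentially small in $\min(k,\ell)$.

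Learning a hypergraph from exact piercing numbers is equivalent to learning a sparse coverage function, or a sparse polynomial with positive coefficients. Adaptively, $\mathcal O(n\ell)$ numbers suffice [11, 2], and so do $\mathcal O(k\ell\log n)$ [3]. These algorithms are not protected against wrong answers. In coding with feedback and in searching with lies, the largest tolerable fraction of errors is a basic parameter of a problem [1, 14]. To our knowledge, it has not been studied for adaptive recovery of mixtures.

### 1.1 Our contribution and technique

We find the order of the largest noise level at which the supports can be recovered, with no restriction on adaptivity, the number of queries or the running time (Theorem 1).

A resolvable matrix has to separate all pairs of hypergraphs at once. An adaptive learner only has to separate its current guess from every other hypergraph. We show that a random set, drawn from a distribution tailored to the guess, does this with probability $\Omega(1/(k^s+\ell^{1+1/s}))$ (Theorem 2). This is our main technical result. It bounds a fractional version of the teaching dimension [8].

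The difficulty is that errors in different edges can cancel. We first use a list of sets that forces all piercing numbers to err in the same direction. Once cancellation is excluded, one sparse random set can check all parts of the hypergraph together. The exponent $1+1/s$ is the one in the Kruskal–Katona theorem [9], although we do not use that theorem and our hypergraphs have no closure property.

The algorithm (Theorem 3) combines this verification with three known tools:

- the estimator of piercing numbers from [6, 12];
- refinement through a triangular linear system, as in [2, 3];
- backtracking, as in noisy search and interactive coding [4, 13].

The converse (Theorem 4) holds for arbitrary real queries. It applies the standard alternating sum over a subcube, familiar from null designs [5], at many places of one hypergraph.

### 1.2 Outline

Sec. 2 describes the model, and Sec. 3 states the results. Sec. 4 solves the verification problem. The algorithm is given in Sec. 5 and the converse in Sec. 6. Sec. 7 lists open questions. Two routine proofs appear in the supplementary material.

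## 2 Problem statement

We write $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the binary logarithm, and $H_2$ is the binary entropy. A subscript in $\mathcal O_s$, $\Omega_s$ or $\Theta_s$ means that the hidden constant depends only on $s$. Throughout, $\ell\ge2$ and $n\ge k\ge2$.

Let $\mathcal B$ be a multiset of $\ell$ unit vectors in $\mathbb R^n$, each with at most $k$ non-zero entries. An algorithm asks $q$ queries $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(q)}\in\mathbb R^n$, where $q$ is fixed in advance. A query may depend on the earlier responses and on the coins of the algorithm. The $i$-th response is
$$y_i=\eta_i\cdot\mathrm{sign}\langle \boldsymbol x^{(i)},\boldsymbol\beta\rangle .$$
Here $\boldsymbol\beta$ is drawn uniformly from $\mathcal B$, afresh for every query, and $\mathrm{sign}(0)=1$.

An adversary chooses $\eta_i\in\{-1,1\}$ subject to
$$|\{i\in[q]:\eta_i=-1\}|\le\tau q. \tag{1}$$
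The adversary knows $\mathcal B$ and everything that has happened so far, including the current query and the vector just drawn. It does not know future random choices.

**Problem 1** (Noise threshold). *Find the supremum $\tau^*(n,\ell,k)$ of all $\tau$ for which some algorithm outputs the multiset of supports with probability at least $2/3$, for every family $\mathcal B$ and every adversary obeying (1).*

As in [12], a hypergraph $H$ on a vertex set $V$ is *$(\ell,k)$-sparse* if it has $\ell$ non-empty edges, counted with multiplicity, each of size at most $k$. For $Q\subseteq V$, the *piercing number* $z(Q,H)$ is the number of edges that meet $Q$. The supports of $\mathcal B$ form an $(\ell,k)$-sparse hypergraph $H_{\mathcal B}$ on $[n]$.

## 3 Our results

Our main statement answers Problem 1.

**Theorem 1** (Noise threshold). *Let $s\ge1$ be an integer and $k^{s-1}\le\ell\le k^s$. For every $n\ge k$,*
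$$\tau^*(n,\ell,k)=\Theta_s\left(\frac1{\ell k^s+\ell^{2+1/s}}\right).$$

The formula changes at $\ell=k^{s^2/(s+1)}$ and at $\ell=k^s$, for every $s$. Table 1 shows the first regimes.

| Range of $\ell$ | $[2,k^{1/2}]$ | $[k^{1/2},k]$ | $[k,k^{4/3}]$ | $[k^{4/3},k^2]$ | $[k^2,k^{9/4}]$ |
|---|---|---|---|---|---|
| Order of $1/\tau^*$ | $k\ell$ | $\ell^3$ | $k^2\ell$ | $\ell^{5/2}$ | $k^3\ell$ |

Table 1: The first five regimes of the threshold.

Theorem 1 follows from the next three statements.

**Theorem 2** (Verification). *For all $s,k,\ell$, there is an integer $K=\mathcal O_s(k^s+\ell^{1+1/s})$ with the following property. For every $(\ell,k)$-sparse hypergraph $G$ on a finite set $V$, there is a distribution $\mathcal D_G$ on subsets of $V$ such that*
$$\Pr_{Q\sim\mathcal D_G}\{z(Q,H)\ne z(Q,G)\}\ge 1/K$$
*for every $(\ell,k)$-sparse $H\neq G$ on $V$. For fixed $s$, one can sample from $\mathcal D_G$ in polynomial time.*

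**Theorem 3** (Robust support recovery algorithm). *Fix $s$ and let $k^{s-1}\le\ell\le k^s$. For some $\tau=\Omega_s(1/(\ell k^s+\ell^{2+1/s}))$, an adaptive algorithm recovers all supports with probability at least $1-n^{-2}$ using*
$$\mathcal O_s\big(k\ell^4\log(k\ell)\log n\big)$$
*queries. Its running time is polynomial in $n$ and $\ell$.*

**Theorem 4** (Converse). *Let $j\ge0$ and $m$ be integers with $j+2\le m\le k$ and $\sum_{i=0}^{j}\binom mi\le\ell/2$. Then*
$$\tau^*(n,\ell,k)\le\frac{4}{\ell\binom m{j+1}}.$$

| Result | Tolerated noise | Adaptive | Decoding |
|---|---|---|---|
| [12, Theorem 1] | below $\ell^{-1}(2\max(k,\ell))^{-\min(k,\ell)}$ | no | exhaustive |
| [3] combined with Lemma 6 | $\Omega(1/(k\ell^2\log n))$ | yes | polynomial |
| Theorem 3 | $\Omega_s(1/(\ell k^s+\ell^{2+1/s}))$, optimal | yes | polynomial |

Table 2: Guarantees against adversarial noise, with no assumptions on the supports.

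**Remark 1.** Table 2 compares Theorem 3 with earlier methods. Our gain over [12] relies on adaptivity, and we make no claim about non-adaptive schemes. The query bound in Theorem 3 is no larger than that of the multi-stage scheme in [10]. That scheme assumes private coordinates and no noise, but it uses far fewer stages.

## 4 Verifying a sparse hypergraph

Fix $s,k,\ell$ and $V$. Let $\rho\ge2$ be the least integer with $\rho^{s+1}\ge k+1$ and $\rho^{s^2}\ge\ell$, and put $N=\rho^s$. Then
$$k+1\le N\rho,\qquad \ell\le N^s,\qquad (N\rho)^s=N^{s+1}=\mathcal O_s(k^s+\ell^{1+1/s}). \tag{2}$$

We define tests in Sec. 4.1 and give three operations on them in Sec. 4.2. These yield cheap tests in Sec. 4.3 and Theorem 2 in Sec. 4.4.

### 4.1 Perturbations and tests

Write $\bar e=V\setminus e$. In this section, a *family* is a set $F$ of subsets of $V$ of size at most $k$. Its union is denoted by $\bigcup F$.

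A *perturbation of $F$* is a real function $c$ on the subsets of $V$ of size at most $k$ such that $c(e)\ge0$ for all $e\notin F$. Put
$$\hat c(Q):=\sum_{e:\ e\cap Q=\emptyset}c(e).$$
In our application, $F$ is the set of distinct edges of $G$, and $c(e)$ is the multiplicity of $e$ in $H$ minus its multiplicity in $G$. Both hypergraphs have the same number of edges, so
$$\hat c(Q)=z(Q,G)-z(Q,H). \tag{3}$$

**Definition 1** (Visibility). The function $c$ is *$t$-visible* if $\hat c(Q)\ge0$ for all $Q$ and, unless $c=0$, it has a *witness*. A witness is a pair of disjoint sets $(A,h)$ with $|A|\le t$ and $c(h)>0$ such that
$$\hat c(Q)>0\quad\text{whenever } A\subseteq Q\subseteq\bar h.$$

Three facts are immediate:

- A non-negative function is $0$-visible.
- A $t$-visible function is $(t+1)$-visible.
- The sum of two $t$-visible functions with disjoint supports is $t$-visible.

**Definition 2** (Test). A *test* for $F$ is a pair $T=(X,\mu)$, where $X$ is a collection of subsets of $V$ and $\mu$ is a non-negative measure on the subsets of $V$. Let $L(T)=X\cup\{\bar e:e\in F\}$. A perturbation $c$ of $F$ *passes* $T$ if
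$$\hat c(Q)\ge0\ \text{ for all }Q\in L(T),\qquad\text{and}\qquad \mu\{Q:\hat c(Q)>0\}<1.$$
We call $T$ a *$t$-test* if every perturbation that passes it is $t$-visible. We say that $T$ *clears* $E\subseteq F$ if every perturbation that passes it vanishes on $E$. Finally,
$$\mathrm{cost}(T):=N|X|+\|\mu\|,$$
where $\|\mu\|$ is the total mass.

For $D\subseteq V$, let $\mu^D$ denote the image of $\mu$ under the map $Q\mapsto Q\cup D$.

### 4.2 Three operations on tests

The first operation turns visibility into detection.

**Lemma 1** (Completion). *If $F$ has a $t$-test $T$, then it has a test of cost at most $\mathrm{cost}(T)+3(N\rho)^t$ that only the zero perturbation passes.*

*Proof.* Let $\pi$ be the law of a random set that contains each vertex independently with probability $1/(k+1)$. Add $3(k+1)^t\pi$ to the measure of $T$. The cost bound follows from (2).

Suppose that $c\ne0$ passes the new test. Then it passes $T$, so it has a witness $(A,h)$. Since $|h|\le k$,
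$$\pi\{\hat c>0\}\ge(k+1)^{-t}\Big(1-\frac1{k+1}\Big)^k>\frac{1}{3(k+1)^{t}}.$$
The added measure therefore gives $\{\hat c>0\}$ mass greater than $1$, a contradiction. $\square$

The second operation joins tests for the two sides of a vertex. Only one side is charged.

**Lemma 2** (Splitting). *Let $a\in V$, $F_0=\{e\in F:a\notin e\}$ and $F_1=F\setminus F_0$. For $j=0,1$, let $T_j=(X_j,\mu_j)$ be a $t$-test for $F_j$ that clears $E_j$. Then $F$ has a $t$-test $(X,\mu)$ that clears $E_0\cup E_1$ and satisfies*
$$|X|\le|X_0|+|X_1|,\qquad\|\mu\|\le\|\mu_0\|+\|\mu_1\|+|F_1|+|X_1|.$$

*Proof.* Let $\delta_Q$ be the unit mass at $Q$, and put
$$X=\{Q\cup\{a\}:Q\in X_0\}\cup X_1,\qquad \mu=\mu_0^{\{a\}}+\mu_1+\sum_{Q\in L(T_1)}\delta_{Q\cup\{a\}}.$$
Suppose that $c$ passes this test. Let $c_0$ be its restriction to the sets that miss $a$, and let $c_1=c-c_0$. Then $c_j$ is a perturbation of $F_j$, and
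$$\hat c_0(Q)=\hat c(Q\cup\{a\}),\qquad \hat c_1(Q)=\hat c(Q)-\hat c(Q\cup\{a\}).$$
For $e\in F_0$ we have $a\in\bar e$, so $\hat c_0(\bar e)=\hat c(\bar e)\ge0$. By the choice of $X$ and $\mu$, it follows that $c_0$ passes $T_0$.

In particular, $\hat c_0\ge0$ everywhere. Hence $\hat c_1\le\hat c$, which gives $\mu_1\{\hat c_1>0\}<1$. For $Q\in L(T_1)$ we have $\hat c(Q)\ge0$, and the unit mass at $Q\cup\{a\}$ forces $\hat c(Q\cup\{a\})\le0$. Thus $\hat c_1(Q)\ge0$, and $c_1$ passes $T_1$.

So each $c_j$ is $t$-visible and vanishes on $E_j$. The two functions have disjoint supports, and the claim follows. $\square$

We shall apply Lemma 2 along a binary tree of splits whose leaves partition $F$. Call a step from a family to its part $F_1$ a *1-branch*. Let $d(F')$ be the number of 1-branches on the path from the root to a leaf $F'$. Given $t$-tests $T_{F'}$ for the leaves, we obtain a $t$-test for $F$ that clears everything they clear and has cost at most
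$$\sum_{\text{leaves }F'}\left[\mathrm{cost}(T_{F'})+d(F')\Big(|F'|+\frac{\mathrm{cost}(T_{F'})}N\Big)\right]. \tag{4}$$

The third operation avoids the charge for splitting. In exchange, it raises $t$ by one and treats each set several times, until that set is cleared.

**Lemma 3** (Branching). *Let $\bigcup F=\{a_1,\dots,a_m\}$. For $i=1,\dots,m$ in turn, let*
$$F_i=\{e\in F:a_i\notin e\}\setminus(E_1\cup\dots\cup E_{i-1}),$$
*and let $T_i$ be a $(t-1)$-test for $F_i$ that clears some $E_i\subseteq F_i$. Then $F$ has a $t$-test that clears $\bigcup_iE_i$ and has cost at most $N+\sum_i\mathrm{cost}(T_i)$.*

*Proof.* Write $Y=\bigcup F$, $D_i=\bar Y\cup\{a_i\}$ and $T_i=(X_i,\mu_i)$. Put
$$X=\{\bar Y\}\cup\bigcup_i\{Q\cup D_i:Q\in X_i\},\qquad\mu=\sum_i\mu_i^{D_i}.$$
Suppose that $c$ passes this test. Let $c_i$ be its restriction to the subsets of $Y\setminus\{a_i\}$, so that $\hat c_i(Q)=\hat c(Q\cup D_i)$.

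We show by induction on $i$ that $c_i$ is $(t-1)$-visible and that $c$ vanishes on $E_i$. Since $c$ vanishes on $E_1,\dots,E_{i-1}$, the function $c_i$ is a perturbation of $F_i$. It passes $T_i$, by the choice of $X$ and $\mu$ and because $D_i\subseteq\bar e$ for $e\in F_i$. This gives both assertions.

Let $c'$ be the restriction of $c$ to the subsets of $Y$. As $c-c'\ge0$, it remains to show that $c'$ is $t$-visible. If $a_i\in Q$, then $\hat c'(Q)=\hat c_i(Q)\ge0$. If $Q$ misses $Y$, then $\hat c'(Q)=\hat c(\bar Y)\ge0$.

If some $c_i$ is non-zero and has witness $(A,h)$, then $(A\cup\{a_i\},h)$ is a witness for $c'$. Otherwise $c'$ vanishes on all proper subsets of $Y$. Its total is $\hat c(\bar Y)\ge0$, so $c'$ is non-negative. $\square$

### 4.3 Existence of cheap tests

**Lemma 4.** *Every family $F$ has a $1$-test of cost at most $|F|^2$.*

*Proof.* We claim that $(\emptyset,0)$ is a $1$-test when $|F|\le1$. Non-negative perturbations are visible, so suppose that $F=\{g\}$, $c(g)<0$ and $\hat c(\bar g)=\sum_{e\subseteq g}c(e)\ge0$.

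If $Q$ meets $g$, then all terms of $\hat c(Q)$ are non-negative. If $Q$ misses $g$, then $\hat c(Q)\ge\hat c(\bar g)\ge0$. Moreover, some $h\subsetneq g$ has $c(h)>0$, and $(\{v\},h)$ is a witness for any $v\in g\setminus h$.

For a larger family, split into non-empty parts until all leaves are singletons. Then $d(F')<|F|$ for each leaf, and (4) gives the bound. $\square$

The next lemma is the core of the proof. Its second part says that sets close to a common superset $U$ are cheap to treat, unless they are cleared. A cleared set costs more, but Lemma 3 never treats it again.

**Lemma 5.** *Let $1\le t\le s$ and $|F|\le N^t$.*

*(i) The family $F$ has a $t$-test of cost $\mathcal O_t(N|F|)$.*

*(ii) Let $\bigcup F\subseteq U\subseteq V$ and $w(e)=\rho+|U\setminus e|$. Then $F$ has a $t$-test that clears some $E\subseteq F$ and has cost*
$$\mathcal O_t\Big(\sum_{e\in F}w(e)^t+N|E|\Big).$$

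*Proof.* We use induction on $t$. For each $t$, we first prove (ii) with the weaker bound
$$\mathcal O_t\Big(\frac{|F|^2}{N^{t-1}}+\sum_{e\in F}w(e)^t+N|E|\Big). \tag{5}$$
We then prove (i), and finally (ii). For $t=1$, both (5) and (i) follow from Lemma 4. So we assume $t\ge2$ in Steps 1–3.

**Step 1: the bound (5).** Put $\theta=N^{t-1}$. Starting from $F$, split a part $F'$ whenever some vertex of $\bigcup F'$ is missed by more than $\theta$ members of $F'$. Both new parts are non-empty, so the process ends.

Each 1-branch discards more than $\theta$ sets. Hence $d(F')\le|F|/\theta\le N$ for every leaf, and (4) is at most
$$\frac{|F|^2}{\theta}+2\sum_{F'}\mathrm{cost}(T_{F'}).$$
It therefore suffices to prove the bound in (ii) for each leaf $F'$.

If $|F'|\le\theta$, use (ii) for $t-1$. Otherwise apply Lemma 3 to $F'$. Since $F'$ is a leaf, every family $F_i$ in that lemma has at most $\theta$ members. We take its test from (ii) for $t-1$, with the same $U$.

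A set $e$ lies in at most $|U\setminus e|\le w(e)$ of the families $F_i$, and the cleared families $E_i$ are disjoint. So the cost is
$$N+\mathcal O_t\Big(\sum_{e\in F'}w(e)^t+N\Big|\bigcup_iE_i\Big|\Big).$$
The first term is absorbed by the sum, since $N\le\theta<|F'|$. This proves (5).

**Step 2: part (i) for spread families.** Call a non-empty family $F$ *spread* if every vertex of $U=\bigcup F$ is missed by fewer than $|F|/N$ members. Every vertex of $U$ then lies in at least half of the members, so $|U|\le2k$.

Choose $W\subseteq U$ by keeping each vertex independently with probability $1/\rho$, and let $F_W=\{e\in F:W\subseteq e\}$. By (2), $\mathbf E|W|\le2N$. For $e\in F$, put $x=|U\setminus e|/\rho$. Since $1+x\le t\exp(x/t)$ and $\rho^t\le N$,
$$\Pr\{e\in F_W\}\,w(e)^t\le\exp(-x)\,\rho^t(1+x)^t\le t^tN.$$
We can therefore fix $W$ such that
$$|W||F|+\sum_{e\in F_W}w(e)^t\le(2+t^t)N|F|. \tag{6}$$

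Split at the vertices of $W$ one after another, always continuing along the 1-branch. The last leaf is $F_W$. By (5), (6) and $|F|\le N^t$, it has a $t$-test of cost $\mathcal O_t(N|F|)$.

Every other leaf $F'$ consists of sets that miss one vertex of $U$. It has fewer than $|F|/N\le N^{t-1}$ members, so (i) for $t-1$ gives it a test of cost $\mathcal O_t(N|F'|)$. All leaves satisfy $d(F')\le|W|=\mathcal O_t(N)$. Hence (4) is $\mathcal O_t(N|F|)$.

**Step 3: part (i) in general.** Split every part that is not spread at a vertex violating the definition, until all leaves are spread. By Step 2 and (4), it suffices to show that $\sum_{F'}d(F')|F'|\le tN|F|$.

Consider a split of $m$ sets into parts $F_0,F_1$ of sizes $m_0\ge m/N$ and $m_1\ge1$. We have
$$m\log m-m_0\log m_0-m_1\log m_1=mH_2(m_0/m)\ge m_1\frac{\log N}N. \tag{7}$$
Indeed, if $m_0\le m/2$, then $H_2(m_0/m)\ge H_2(1/N)\ge(\log N)/N$. Otherwise $mH_2(m_0/m)\ge m_1\log(m/m_1)\ge m_1$.

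Sum (7) over all splits. The left side telescopes to at most $|F|\log|F|\le t|F|\log N$, and the numbers $m_1$ add up to $\sum_{F'}d(F')|F'|$. This proves (i).

**Step 4: part (ii), for every $t\ge1$.** If $|F|\le N^{t-1}\rho^t$, then the first term of (5) is at most $|F|\rho^t\le\sum_ew(e)^t$, and we are done.

Otherwise $(N\rho)^t<N|F|$. Part (i) and Lemma 1 then give a test of cost $\mathcal O_t(N|F|)$ that only the zero perturbation passes. This is a $t$-test that clears $E=F$. $\square$

### 4.4 Proof of Theorem 2

Let $F$ be the set of distinct edges of $G$, so that $|F|\le N^s$. Lemma 5(i) with $t=s$, Lemma 1 and (2) give a test $T=(X,\mu)$ of cost $\mathcal O_s(N^{s+1})$ that only the zero perturbation passes. Put
$$\lambda=\mu+\sum_{Q\in L(T)}\delta_Q,\qquad\mathcal D_G=\lambda/\|\lambda\|.$$
Then $\|\lambda\|\le\mathrm{cost}(T)+\ell\le K$ for an integer $K=\mathcal O_s(N^{s+1})$ that does not depend on $G$.

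If $H\ne G$, the perturbation in (3) is non-zero, so it fails $T$. Whichever condition of Definition 2 is violated, $\lambda\{\hat c\ne0\}\ge1$. This proves the inequality.

The recursion in Lemma 5 has at most $s$ levels, and each call makes polynomially many calls on the next level. A set $W$ satisfying (6) is found by the method of conditional expectations. The resulting $\lambda$ is a sum of polynomially many point masses and multiples of measures $\pi^D$. Hence it can be sampled in polynomial time. $\square$

## 5 Robust support recovery

In this section $H=H_{\mathcal B}$. We describe two noise-sensitive subroutines and then protect them with Theorem 2.

### 5.1 Estimating the piercing number

Let $M$ be even. A *batch* for $Q\subseteq[n]$ is defined as follows. Draw $\boldsymbol x$ with independent uniform entries from $(0,1)$ on $Q$ and zeros elsewhere. Ask each of $\boldsymbol x$ and $-\boldsymbol x$ exactly $M/2$ times. If $\bar y$ is the mean response, estimate $z(Q,H)$ by the integer nearest to $\ell(1-\bar y)$.

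Call the batch *typical* if the mean response before corruption differs from $1-z(Q,H)/\ell$ by less than $1/(4\ell)$. The following is a version of [12, Lemma 1].

**Lemma 6.** *Conditionally on any past, a batch is typical with probability at least $1-2\exp(-M/(32\ell^2))$. A typical batch with at most $M/(8\ell)$ flips gives the correct estimate.*

### 5.2 Refining a coarse hypergraph

Let $\Pi$ be a partition of $[n]$ into intervals, called *blocks*. Replacing each edge of $H$ by the set of blocks that it meets gives an $(\ell,k)$-sparse hypergraph $H/\Pi$ on the vertex set $\Pi$. The piercing number of a set of blocks in $H/\Pi$ equals that of their union in $H$.

A *state* is a pair $(\Pi,G)$, where $G$ is an $(\ell,k)$-sparse hypergraph on $\Pi$. It is *true* if $G=H/\Pi$, and *false* otherwise. It is *final* if every block that belongs to an edge of $G$ is a singleton. A true final state determines $H$. The initial state $\sigma_0$ has the single block $[n]$ and is true.

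A *refinement step* applies to a state that is not final. Take the leftmost non-singleton block $I$ that belongs to an edge, and cut it into halves $I_1,I_2$ whose sizes differ by at most one. Let $m(g)$ be the multiplicity of $g$ in $G$.

For each distinct edge $g\ni I$ and each $j\in\{1,2\}$, let $Q_{g,j}$ be the union of $I_j$ and all blocks outside $g$. Estimate these at most $2\ell$ piercing numbers, and solve
$$\ell-z(Q_{g,j},H)=\sum_{g'\subseteq g,\ I\notin g'}m(g')+\sum_{g'\subseteq g,\ I\in g'}p_j(g') \tag{8}$$
for the integers $p_j(g)$, in order of increasing $|g|$. The sums run over distinct edges of $G$.

Now replace $I$ by $I_2$ in $p_1(g)$ copies of $g$, by $I_1$ in $p_2(g)$ copies, and by both halves in the remaining copies. The step *aborts* if one of these three counts is negative, or if an edge gets more than $k$ vertices.

**Lemma 7.** *Refinement has the following properties.*

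*(i) With correct estimates, a step from a true state does not abort and returns a true state.*

*(ii) Whatever the estimates, a step from a false state never returns a true state.*

*(iii) A sequence of steps from $\sigma_0$ through true states has length at most $k\ell\lceil\log n\rceil$.*

### 5.3 Proof of Theorem 3

Take $K\ge\ell$ from Theorem 2, and set
$$r=\Big\lceil \frac K\ell\Big\rceil,\quad D=\Big\lceil\frac{k\ell\lceil\log n\rceil}r\Big\rceil,\quad R=2D+\lceil256\ln n\rceil,\quad M=2\lceil16\ell^2\ln(512K)\rceil.$$
We show that Algorithm 1 tolerates $\tau=1/(512\,\ell K)$.

---

**Algorithm 1:** Support recovery with backtracking

Start with a stack that contains only $\sigma_0$, at height $0$. Repeat the following round $R$ times.

1. Let $(\Pi,G)$ be the top state. Draw $4K$ independent sets of blocks from $\mathcal D_G$, and estimate their piercing numbers.
2. If some estimate disagrees with $G$, remove the top state, unless it is at height $0$.
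3. If all estimates agree with $G$, apply $r$ refinement steps to a copy of the top state, stopping early at a final state. Push the result unless a step aborts.

Output the hypergraph described by the state at height $D$, if this state exists and is final.

---

A round uses at most $4K+2\ell r\le8K$ batches. We pad it with dummy queries to exactly $8KM$ queries, so that $q=8KMR$.

Call a round *heavy* if it contains more than $M/(8\ell)$ flips. By (1), the number of heavy rounds is at most $8\ell\tau q/M=R/8$.

Call a round *unlucky* if one of its batches is not typical, or if its top state is false and none of the $4K$ sets separates $G$ from $H/\Pi$. By Lemma 6 and Theorem 2, the probability of this event, conditionally on the earlier rounds, is at most
$$8K\cdot\frac{2}{512K}+\Big(1-\frac1K\Big)^{4K}\le\frac1{16}.$$
By the Azuma–Hoeffding inequality, at most $R/8$ rounds are unlucky, except with probability $\exp(-R/128)\le n^{-2}$. Assume that this bound holds.

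By Lemma 7(ii), the true states always form a bottom segment of the stack. Let $\Psi$ be the number of true states above height $0$ minus the number of false states. A round that is neither heavy nor unlucky removes a false state or pushes a true one, so it raises $\Psi$ by one. Any other round lowers $\Psi$ by at most one. At the end, therefore,
$$\Psi\ge\frac{3R}4-\frac R4\ge D.$$

Hence the state at height $D$ exists and is true, and so are all the states that led to it. If it were not final, it would have been reached by $rD\ge k\ell\lceil\log n\rceil$ steps. One more correct step would then contradict Lemma 7(iii). So the output is $H$.

Finally, $KD\le k\ell^2\lceil\log n\rceil+K$, and $K=\mathcal O_s(k\ell)$ when $k^{s-1}\le\ell\le k^s$. This gives $q=\mathcal O_s(k\ell^4\log(k\ell)\log n)$. Each round takes polynomial time, counting the drawing of a query entry as one operation. $\square$

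## 6 Converse bounds

### 6.1 A hypergraph with many close competitors

**Lemma 8.** *Let $j,m$ be as in Theorem 4, and let $U=[m]$. There are $(\lfloor\ell/2\rfloor,k)$-sparse hypergraphs $G$ and $H_S$, indexed by the $(j+1)$-subsets $S\subseteq U$, whose edges lie in $U$ and which satisfy*
$$z(Q,G)-z(Q,H_S)=\mathbb 1\{Q\cap U=S\}\qquad\text{for all }Q\subseteq[n].$$

*Proof.* Let $G$ contain $U\setminus A$ for every $A\subseteq U$ with $|A|\le j$. Add copies of $U$ until there are $\lfloor\ell/2\rfloor$ edges.

To obtain $H_S$, change the multiplicity of $U\setminus A$ by $(-1)^{|S\setminus A|}$ for every $A\subseteq S$. These changes sum to zero. Only edges of $G$ lose a copy, and the new edge $U\setminus S$ is non-empty. By (3),
$$z(Q,G)-z(Q,H_S)=\sum_{A:\ Q\cap U\subseteq A\subseteq S}(-1)^{|S\setminus A|}=\mathbb 1\{Q\cap U=S\}.\qquad\square$$

### 6.2 Proof of Theorem 4

Put $B=\binom m{j+1}$, let $\tau\ge4/(\ell B)$, and fix an algorithm with $q$ queries.

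**The families.** For each non-empty $e\subseteq U$, draw a vector with independent uniform entries from $[1,2]$ on $e$ and zeros elsewhere. Normalize it to obtain $\boldsymbol\beta_e$.

For fixed coins, the algorithm has fewer than $2^q$ possible queries. Almost surely, each such query $\boldsymbol x$ satisfies $\langle\boldsymbol x,\boldsymbol\beta_e\rangle\ne0$ for every $e$ that meets $\mathrm{supp}(\boldsymbol x)$. By Fubini's theorem, we can fix the vectors so that this holds for almost all coins.

For a hypergraph $H$ from Lemma 8, let $\mathcal B(H)$ contain the pair $\pm\boldsymbol\beta_e$ for each edge $e$, with multiplicity. If $\ell$ is odd, add one more copy of $\boldsymbol\beta_U$. Among the paired vectors, exactly $z(\mathrm{supp}(\boldsymbol x),H)$ answer $-1$ to the query $\boldsymbol x$. The extra vector is the same in all these families.

**The attack.** Run the algorithm on $\mathcal B(G)$ without noise. Let $q_S$ count the queries with $\mathrm{supp}(\boldsymbol x)\cap U=S$. Since $\sum_Sq_S\le q$, some $S$ has $\mathbf E\,q_S\le q/B$.

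Now run the algorithm on $\mathcal B(H_S)$. If $\mathrm{supp}(\boldsymbol x)\cap U\ne S$, the response has the same law as under $\mathcal B(G)$. If $\mathrm{supp}(\boldsymbol x)\cap U=S$, the number of members answering $+1$ is larger by exactly one. In that case, the adversary marks one such member and flips the response if this member is drawn.

The transcript now has the same law as in the noiseless run on $\mathcal B(G)$. The expected number of flips is $\mathbf E\,q_S/\ell\le\tau q/4$. Let the adversary omit any flip that would violate (1). By Markov's inequality, this changes the run with probability at most $1/4$.

The two families have different multisets of supports. Their success probabilities therefore add up to at most $5/4$, and one of them is at most $5/8<2/3$. $\square$

### 6.3 Proof of Theorem 1

The lower bound on $\tau^*$ is Theorem 3. For the upper bound, Theorem 4 with $j=0$ and $m=k$ gives
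$$\tau^*\le\frac4{k\ell}. \tag{9}$$
We claim that, for every $j\ge1$,
$$\tau^*=\mathcal O_j\left(\frac1{\ell\min(k,\ell^{1/j})^{j+1}}\right). \tag{10}$$
Take $m=\min(k,\lfloor(\ell/2)^{1/j}\rfloor-1)$, so that $\sum_{i\le j}\binom mi\le(m+1)^j\le\ell/2$. If $m\ge j+2$, then $m\ge\min(k,\ell^{1/j})/4$, and Theorem 4 gives (10). Otherwise $\min(k,\ell^{1/j})=\mathcal O_j(1)$, and (10) follows from (9).

Since $\ell\le k^s$, the choice $j=s$ gives $\tau^*=\mathcal O_s(\ell^{-2-1/s})$. Since $\ell\ge k^{s-1}$, the choice $j=s-1$ gives $\tau^*=\mathcal O_s(1/(\ell k^s))$, where we use (9) if $s=1$. These two bounds complete the proof. $\square$

**Remark 2** (Certifying a distribution by moments). The same proofs show that a distribution $P$ on $\{0,1\}^k$ with at most $\ell$ atoms is determined, among all distributions, by $\mathcal O_s(k^s+\ell^{1+1/s})$ of its moments $\mathbf E\prod_{i\in Q}x_i$. The learning algorithms of [11, 2] give $\mathcal O(k\ell)$.

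To see this, take $V=[k]$ and identify each point with its set of zero coordinates. For any other distribution $P'$, the function $c=P'-P$ is a perturbation of the family of atoms of $P$, and $\hat c(Q)$ is the difference of the two moments. In Lemma 1, add the counting measure on the sets of size at most $t$ instead of $3(k+1)^t\pi$. This works because a witness has $\hat c(A)>0$. The measure $\lambda$ of Sec. 4.4 is then integer-valued, so it is supported on at most $K$ sets. Lemma 8, with the parameters of Sec. 6.3, shows that the bound is tight for $k^{s-1}\le\ell\le k^s$.

## 7 Conclusion

We determined the order of the largest fraction of adversarial flips under which the supports of a mixture can be recovered, whenever the number of vectors is polynomially bounded in the sparsity. The threshold is governed by the cost of verifying a guessed hypergraph, and a polynomial-time algorithm attains it.

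Three questions remain open. Our constants depend on $s$, so we have not found the exact order when $\ell$ is superpolynomial in $k$. Algorithm 1 uses many adaptive stages, and we do not know how few suffice to reach the threshold. Finally, we have not optimized the number of queries at this noise level.

## References

[1] E. R. Berlekamp. *Block coding with noiseless feedback*. PhD thesis, MIT, 1964.

[2] D. Chakrabarty and Z. Huang. Testing coverage functions. *ICALP*, 2012. arXiv:1205.1587.

[3] Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

[4] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

[5] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

[6] V. Gandikota, A. Mazumdar, and S. Pal. Recovery of sparse linear classifiers from mixture of responses. *NeurIPS*, 2020. arXiv:2010.12087.

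[7] V. Gandikota, A. Mazumdar, and S. Pal. Support recovery of sparse signals from a mixture of linear measurements. *NeurIPS*, 2021. arXiv:2106.05951.

[8] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1), 1995.

[9] J. B. Kruskal. The number of simplices in a complex. In *Mathematical Optimization Techniques*, 1963. G. O. H. Katona. A theorem of finite sets. In *Theory of Graphs*, 1968.

[10] X. Li and A. Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176, 2026.

[11] A. Nakamura and N. Abe. Exact learning of linear combinations of monotone terms from function value queries. *Theoretical Computer Science*, 137, 1995.

[12] N. Polyanskii. On learning sparse vectors from mixture of responses. *NeurIPS*, 2021.

[13] L. J. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.

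[14] J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1, 1992.

## A Supplementary Material

### A.1 Proof of Lemma 6

Almost surely, $\langle\boldsymbol x,\boldsymbol\beta\rangle=0$ holds exactly for those $\boldsymbol\beta\in\mathcal B$ whose support misses $Q$. Such a vector answers $+1$ to both $\boldsymbol x$ and $-\boldsymbol x$. Every other vector gives opposite answers to the two queries.

Given $\boldsymbol x$, the $M$ uncorrupted responses are independent, and their mean has expectation $1-z(Q,H)/\ell$. By Hoeffding's inequality, the mean deviates by at least $1/(4\ell)$ with probability at most $2\exp(-M/(32\ell^2))$.

One flip moves the mean by $2/M$, so $M/(8\ell)$ flips move it by at most $1/(4\ell)$. For a typical batch, this gives $|\ell(1-\bar y)-z(Q,H)|<1/2$. $\square$

### A.2 Proof of Lemma 7

(i) Suppose that the state is true. For $g\ni I$, let $p_j(g)$ be the number of edges of $H$ that have image $g$ in $H/\Pi$ and miss $I_j$. An edge of $H$ misses $Q_{g,j}$ if and only if its image is contained in $g$ and it misses $I_j$. So these numbers solve (8). The system is triangular with unit diagonal, so it has no other solution. An edge that meets $I$ cannot miss both halves. Hence the step returns the true state for the new partition.

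(ii) Merging $I_1$ and $I_2$ turns the output of a step back into its input. It also turns a true state into a true state. So a true output implies a true input.

(iii) A step from a true state halves a block that contains a coordinate of some support. There are at most $k\ell$ such coordinates, and the block of each can be halved at most $\lceil\log n\rceil$ times. $\square$
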